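# The Exact Efficiency Bound for Graphon Synthesis from One Graph with Known Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Several network models can be combined by projecting the true graphon onto their span. When the weights are fitted by least squares to one graph on $n$ nodes, misspecification adds a term $4\kappa_1/n$ to their squared error. We determine how much of this term any estimator can remove. The models form a fixed, linearly independent library and are known as functions. The latent positions are unobserved, and the truth is dense or scaled so that expected degrees diverge. No smoothness or rank condition is imposed.

Call a perturbation of the law of the positions undetectable if the models' probability matrices cannot reveal it at the scale $n^{-1/2}$. We show that these perturbations form a closed linear space. The local asymptotic minimax constant for the weights is exactly $4\kappa_*$, where $\kappa_*$ is the part of $\kappa_1$ lying in that space. One estimator attains it at every truth. If the truth is a union of the modelled mechanisms, then $\kappa_*=0$. For a single geometric model on the circle with radius at most $1/3$, $\kappa_*$ vanishes at every truth if the radius is irrational. If the radius is rational, there are smooth truths with $\kappa_*=\kappa_1>0$.

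## 1 Introduction

Least squares can waste most of what one graph says about how network models should be combined. Papamichalis and Ruane (2025) combine graphons, called agents, by estimating the projection of the truth onto their span. Their rule is minimax in rate when the dyads are independent. In one graph on $n$ nodes the dyads overlap, and their Theorem 2 finds a further error term, asymptotically $4\kappa_1/n$. Here $\kappa_1$ is the squared length of a node-level residual moment $g$. Whenever it is positive, this term dominates the $n^{-2}$ contribution of the dyads. That theorem concerns one estimator and comes with no lower bound.

We give the sharp lower bound for every fixed, linearly independent library of known agents. The term arises because the sampled nodes are an imperfect image of the population. An analyst who knows the agents as functions knows how their probability matrices should look, and can correct any imbalance that shows in them. Theorem 1 proves that the imbalances which do not show form a closed linear space $\mathcal I$. Theorem 2 proves that the local asymptotic minimax constant for the weights is $4\kappa_*$, where $\kappa_*$ is the squared length of the projection of $g$ onto $\mathcal I$. This holds at every truth, and at every sparsity with diverging expected degree.

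The second contribution is to locate the two extremes. The superposition truth, the main misspecified example of Papamichalis and Ruane (2025), has $\kappa_*=0$ at every fixed strength and for every library (Corollary 1). Its $n^{-1}$ term is therefore entirely removable, by an estimator that is not told the union rule. On the other side, least squares can be optimal even when distinct positions always have distinct agent profiles. For a geometric agent on the circle with radius at most $1/3$, the term is removable at every truth if and only if the radius is irrational (Theorem 3).

The closest efficiency theory is semi-supervised. With observed covariates of known law, the bound is the conditional variance of the influence function given the covariates. This is established for means (Zhang, Brown and Cai, 2019), regression coefficients (Chakrabortty and Cai, 2018), U-statistics (Kim et al., 2024) and general targets (Xu, Witten and Shojaie, 2025). Here no node covariate is observed, and the agents are seen only through their values on pairs. The conditional variance given a node's agent profile is still a lower bound, but it can be zero when the true bound is the full least-squares variance. Graham, Niu and Powell (2020) obtain minimax rates for dyadic regression on observed covariates. Papamichalis and Ruane (2026) obtain minimax rates for synthesis weights defined by the probability matrix of the observed nodes, a target with no node-level term.

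We borrow several devices. The estimator is a form of calibration weighting (Deville and Särndal, 1992). Rooted statistics and their gluing come from graph limit theory (Lovász, 2012). Our description of $\mathcal I$ adapts the "gradients of zero" that define tangent spaces to singular measures (Bouchitté, Buttazzo and Seppecher, 1997; Zhikov, 2000). The lower bound uses van Trees integration by parts (Gill and Levit, 1995) and purification (Dvoretzky, Wald and Wolfowitz, 1951). Its main new step is a prior that defines the truth through hidden landmark nodes, which avoids having to construct a least favorable submodel. Angel and Spinka (2019) found a dependence on rationality in the isomorphism problem for infinite geometric graphs on circles.

Section 2 defines the problem and the estimator, Section 3 states the results, and Section 4 records limitations. Proofs are in the supplement.

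## 2 Synthesis from one graph

**Agents and projection.** A graphon is a symmetric Borel function $[0,1]^2\to[0,1]$. Fix graphons $w_1,\dots,w_J$, the library, and put $F=(1,w_1,\dots,w_J)^\top$, $d=J+1$ and $G=\int FF^\top$. We assume throughout that $G$ is nonsingular. Norms of functions are $L^2$ norms, $L^2_0$ is the space of centered functions in $L^2[0,1]$, and operators act coordinatewise on vector functions. For a graphon $w$ let

$$
\beta(w)=G^{-1}\!\int Fw,\qquad \delta_w=w-\beta(w)^\top F,\qquad g_w(u)=\int_0^1\delta_w(u,v)F(u,v)\,dv .
$$

The coordinates of $g_w$ lie in $L^2_0$, and $\kappa_1(w)=\|G^{-1/2}g_w\|^2$.

**The design.** Positions $U_1,\dots,U_n$ are independent and uniform. Given the positions, the edges are independent with

$$
A_{ij}\sim\mathrm{Bernoulli}\{\rho_nw(U_i,U_j)\},\quad i<j,\qquad \rho_n\in(0,1],\quad n\rho_n\to\infty. \tag{1}
$$

The analyst knows the function $F$ and observes $A_{ij}$ and $F_{ij}=F(U_i,U_j)$ on all $N=\binom n2$ dyads. The positions are not observed. The target is $\rho_n\beta(w)$. We write $\mathcal F_n$ for the $\sigma$-field of the agent matrices $(F_{ij})_{i<j\le n}$.

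For $\rho_n=1$ and $\kappa_1(w)>0$, Papamichalis and Ruane (2025, Theorem 2) show that their posterior mean, a ridge least-squares fit, satisfies
$$\sqrt n\{\hat\beta-\beta(w)\}\Rightarrow N\Big(0,\ 4G^{-1}\Big(\int g_wg_w^\top\Big)G^{-1}\Big).$$
The risk of this limit in the norm $\|G^{1/2}\cdot\|$ is $4\kappa_1(w)$.

**Types and tilts.** The *type* of a position is its agent profile $T(u)=F(u,\cdot)\in L^2([0,1];\mathbb R^d)$. For $s\in L^2_0$ put

$$
Z_n(s)=n^{-1/2}\sum_{i=1}^ns(U_i),\qquad \Lambda_n(s)=\prod_{i=1}^n\{1+n^{-1/2}s(U_i)\}.
$$

We call $s$ *undetectable* if $\mathbb E[\Lambda_n(s)\mid\mathcal F_n]\to1$ in $L^1$, and write $\mathcal I$ for the set of such $s$. For bounded $s$, this says that drawing the positions from the density $1+s/\sqrt n$ changes the law of the agent matrices by $o(1)$ in total variation.

**Rooted statistics.** An *$m$-rooted statistic* is a bounded Borel function $\Phi$ of the agent values among finitely many nodes $1,\dots,k$. The first $m\ge1$ nodes are the roots. Its mean and its sensitivity are

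$$
b_\Phi(x)=\mathbb E[\Phi\mid U_{1:m}=x],\qquad
\partial\Phi(x;u)=\sum_{l=m+1}^k\big\{\mathbb E[\Phi\mid U_{1:m}=x,\,U_l=u]-b_\Phi(x)\big\}.
$$

Adding unused nodes changes neither, so the pairs $(b_\Phi,\partial\Phi)$ form a linear space. Let $\mathcal S_m$ be the set of $h\in L^2([0,1]^{m+1})$ such that $(0,h)$ lies in the $L^2$ closure of that space. These are the sensitivities of statistics that nearly vanish in the population. We treat $h$ as the operator $(hs)(x)=\int h(x;u)s(u)\,du$.

**The estimator.** Given node corrections $z_1,\dots,z_n$, define

$$
\check\beta=\frac{G^{-1}}N\sum_{i<j}F_{ij}A_{ij},\qquad
\hat g_i=\frac1{n-1}\sum_{j\ne i}F_{ij}(A_{ij}-\check\beta^\top F_{ij}),
$$
$$
\tilde\beta_z=\check\beta+\frac{G^{-1}}n\sum_{i=1}^n(1-2z_i)\hat g_i. \tag{2}
$$

This is one Newton step for least squares with dyad weights $1-z_i-z_j$.

## 3 Theory

The results identify what the agents cannot see, turn it into a risk bound, and evaluate the bound for specific libraries.

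### 3.1 Undetectable tilts: a linear space

**Theorem 1 (Undetectable tilts).** *For every library,*
$$\mathcal I=\{s\in L^2_0:\ hs=0\text{ for all }h\in\mathcal S_1\}.$$
*In particular, $\mathcal I$ is a closed linear subspace. It contains every $s$ with $\mathbb E[s(U)\mid T(U)]=0$.*

The definition of $\mathcal I$ allows arbitrary tests on the whole array. The theorem says that statistics rooted at one node suffice. Let $\Pi$ be the orthogonal projection onto $\mathcal I$, and define

$$
\kappa_*(w)=\|G^{-1/2}\Pi g_w\|^2 .
$$

### 3.2 One graph: the exact bound

For an estimator $\tilde\beta$, a matrix $B$ with $d$ columns and a graphon $w_0$, let

$$
R_n(\tilde\beta;w_0,\epsilon)=\sup_{w:\ \|w-w_0\|<\epsilon}\ \frac n{\rho_n^2}\,\mathbb E_w\big\|B\{\tilde\beta-\rho_n\beta(w)\}\big\|^2 ,
$$

where the supremum is over graphons.

**Theorem 2 (Efficiency bound).** *Fix a library and let the data follow (1).*

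*(i) For every $w_0$, $B$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}R_n(\tilde\beta;w_0,\epsilon)\ \ge\ 4\|BG^{-1}\Pi g_{w_0}\|^2 .$$
*The infimum is over all estimators, which may use $F$, $\rho_n$ and $w_0$.*

*(ii) There are corrections $z$, depending only on the library and the agent matrices, such that for every $w_0$, $B$ and $\epsilon>0$,*
$$\limsup_{n\to\infty}R_n(\tilde\beta_z;w_0,\epsilon)\ \le\ 4\Big(\|BG^{-1}\Pi g_{w_0}\|+\sqrt d\,\|BG^{-1}\|_{\rm op}\,\epsilon\Big)^2 .$$
*For every $w$, $\sqrt n\,\rho_n^{-1}\{\tilde\beta_z-\rho_n\beta(w)\}-2G^{-1}Z_n(\Pi g_w)\to0$ in $L^2$.*

The two parts meet as $\epsilon\downarrow0$. With $B=G^{1/2}$, the loss is the excess Brier risk of the unclipped synthesis over the projection, and the exact constant is $4\kappa_*(w_0)$. Taking $B$ to be a row vector gives the bound for each contrast.

**Corollary 1 (What can be removed).**

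*(i) $\|G^{-1/2}\{g_w-\mathbb E(g_w\mid T)\}\|^2\le\kappa_*(w)\le\kappa_1(w)$. The second inequality is an equality exactly when every coordinate of $g_w$ is undetectable.*

*(ii) $\kappa_*(w)=0$ for all graphons $w$ if and only if $\mathcal I=\{0\}$.*

*(iii) If $w$ is a pointwise Borel function of the agents, then $\kappa_*(w)=0$. This includes the superposition $w=1-\prod_j(1-w_j)$.*

The left side of (i) is the bound that semi-supervised theory would suggest. The next results show that it can be far from attainable.

### 3.3 Libraries: where least squares can be improved

Identify $[0,1)$ with the circle, and let $|u-v|$ denote circular distance.

**Theorem 3 (Geometric agent).** *Let $J=1$ and $w_1(u,v)=\mathbf 1\{|u-v|<r\}$ with $0<r\le1/3$. Then*
$$\mathcal I=\{s\in L^2_0:\ s(\cdot+r)=s\}.$$
*If $r$ is irrational, $\kappa_*(w)=0$ for every graphon. If $r$ is rational, every value in $[0,1]$ of the ratio $\kappa_*(w)/\kappa_1(w)$ is attained by a trigonometric polynomial $w$ with $\kappa_1(w)>0$.*

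For example, take
$$w(u,v)=\tfrac12+\tfrac14(\cos8\pi u+\cos8\pi v).$$
At $r=1/4$ we have $\kappa_*=\kappa_1=1/32$, so no estimator improves the least-squares constant. At every irrational radius $\kappa_1\ge1/32$, while $\kappa_*=0$. In both cases the type determines the position, so the semi-supervised bound is zero.

**Proposition 1 (Other agents).**

*(i) If all agents are blockmodels with finitely many blocks, then $\mathcal I=\{s:\mathbb E[s\mid T]=0\}$.*

*(ii) If some agent is a Chung–Lu kernel $f(u)f(v)$ with $f$ positive and injective, then $\mathcal I=\{0\}$.*

*(iii) For the single threshold agent $\mathbf 1\{u+v>1\}$, $\mathcal I=\{s\in L^2_0:s(1-u)=s(u)\}$.*

*(iv) Let $\vartheta$ be the quantile function of a smooth, positive, nonuniform density $p$ for an angle. For the single dot-product agent $\{1+\cos(\vartheta(u)-\vartheta(v))\}/2$, $\mathcal I$ contains $(p'/p)\circ\vartheta\neq0$.*

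In (iii) the agent's normalized degrees estimate every position consistently, and some truths still have $\kappa_*>0$. Part (iv) shows that the obstruction also occurs for smooth agents of finite rank.

## 4 Discussion

The node-level moment splits as $\kappa_1=\kappa_*+(\kappa_1-\kappa_*)$. The first part is a property of the experiment, and the second is a cost of using least squares. Papamichalis and Ruane's one-graph constant can be improved by exactly the second part.

Four limitations remain.

1. The agents are fixed and known as functions. Our estimator uses this knowledge, whereas least squares needs only the matrices. Fitted agents are not covered.
2. The bound concerns the weights, and not forecasts outside the span.
3. When $\kappa_*=0$ we prove that the local minimax constant is zero, but we give no second-order rate.
4. The corrections come from a diagonal argument and carry no finite-sample or computational guarantee. Theorem 3 shows that $\kappa_*$ is discontinuous in the library, so the gain may need very large graphs.

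## References

Angel, O. and Spinka, Y. (2019). Geometric random graphs on circles. arXiv:1912.06770.

Bouchitté, G., Buttazzo, G. and Seppecher, P. (1997). Energies with respect to a measure and applications to low dimensional structures. *Calc. Var. Partial Differential Equations* 5.

Chakrabortty, A. and Cai, T. (2018). Efficient and adaptive linear regression in semi-supervised settings. *Ann. Statist.* 46.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* 87.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Graham, B. S., Niu, F. and Powell, J. L. (2020). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

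Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.

Kim, I., Wasserman, L., Balakrishnan, S. and Neykov, M. (2024). Semi-supervised U-statistics. arXiv:2402.18921.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

Papamichalis, M. and Ruane, R. (2025). Graphon-level Bayesian predictive synthesis for random network. arXiv:2512.18587.

Papamichalis, M. and Ruane, R. (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.

Rosasco, L., Belkin, M. and De Vito, E. (2010). On learning with integral operators. *J. Mach. Learn. Res.* 11.

Xu, Z., Witten, D. and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

Zhang, A., Brown, L. D. and Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* 47.

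Zhikov, V. V. (2000). On an extension of the method of two-scale convergence and its applications. *Sb. Math.* 191.

---

# Supplement

## S1 Proofs

Write $O_q(a_n)$ for a quantity whose $L^q$ norm is $O(a_n)$. We use two standard facts about a U-statistic with a bounded kernel of fixed order (Hoeffding, 1948). It equals its mean plus $O_4(n^{-1/2})$. It also equals its mean plus its first-order projection plus $O_2(n^{-1})$. The constants depend only on the order and the bound.

Let $L^2(T)$ be the square-integrable functions of the type. Expanding $F(u,\cdot)$ in an orthonormal basis shows that the coordinates of $F$ lie in $L^2(T)\otimes L^2$. By symmetry they lie in $L^2(T)\otimes L^2(T)$. So $F(u,v)$ is almost everywhere a function of $(T(u),T(v))$, and all means and sensitivities are functions of the types of their arguments.

Let $\mathcal J=\{s\in L^2_0:hs=0\text{ for all }h\in\mathcal S_1\}$. For $a\in\mathbb R^n$ put $\|a\|_n^2=n^{-1}\sum_ia_i^2$, and write $b(U)$ for the vector $(b(U_i))_{i\le n}$. For $h\in L^2\otimes L^2_0$ put

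$$
\zeta^h_i=\frac1{n-1}\sum_{j\ne i}h(U_i;U_j),\qquad\text{so that}\qquad \mathbb E\|\zeta^h\|_n^2=\frac{\|h\|^2}{n-1}.
$$

**Lemma S1 (Observable lengths).** *Let $s\in\mathcal I$, and let $f$ be a finite vector of functions in $L^2_0$. If $D_n$ is $\mathcal F_n$-measurable and $D_n-\|Z_n(f)\|\to0$ in probability, then $\int fs=0$.*

*Proof.* We have $\mathbb E\Lambda_n(s)^2\le e^{\|s\|^2}$. Since $\max_i|s(U_i)|/\sqrt n\to0$ in probability, $\Lambda_n(s)=\exp\{Z_n(s)-\|s\|^2/2\}+o_p(1)$.

For bounded Lipschitz $\varphi$, undetectability gives $\mathbb E[\varphi(D_n)\{\Lambda_n(s)-1\}]\to0$. Let $Z$ be the Gaussian limit of $Z_n(f)$. Passing to the limit and using the Gaussian shift formula gives $\mathbb E\varphi(\|Z+\int fs\|)=\mathbb E\varphi(\|Z\|)$. The two lengths thus have the same law, and comparing second moments proves the claim. ∎

**Lemma S2 (Gluing).**

*(a) If $s\in\mathcal J$ and $h\in\mathcal S_m$ for any $m\ge1$, then $hs=0$.*

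*(b) There are finite-rank orthogonal projections $P_k\in\mathcal S_1$ converging strongly to the projection onto $L^2_0\ominus\mathcal J$.*

*Proof.* Let $\mathcal M_m$ be the $L^2$ closure of the means of $m$-rooted statistics. Each term of a sensitivity is such a mean with one more root, so $\mathcal S_m\subset\mathcal M_{m+1}$. We claim that

$$
\chi\in\mathcal M_{m+1},\ h\in\mathcal S_m\quad\Longrightarrow\quad(\chi^*h)(y;u)=\int\chi(x;y)h(x;u)\,dx\ \in\ \mathcal S_1. \tag{S1}
$$

Since $\mathcal S_1$ is closed and $\|\chi^*h\|\le\|\chi\|\|h\|$, we may take $\chi=b_X$ for an $(m+1)$-rooted statistic $X$.

Choose $\Phi_j$ with $(b_{\Phi_j},\partial\Phi_j)\to(0,h)$. Form the product $X\Phi_j$ with the first $m$ roots shared and all other nodes disjoint. Keep only the last root of $X$ as a root. The non-root nodes of $\Phi_j$ contribute $\chi^*\partial\Phi_j$ to the sensitivity of the product. In its mean, and in the contribution of each remaining node, $\Phi_j$ can be replaced by $b_{\Phi_j}$. Each such term has norm at most $\|X\|_\infty\|b_{\Phi_j}\|\to0$, and their number depends only on $X$. This proves (S1).

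(a) By (S1), $h^*h\in\mathcal S_1$. Hence $\|hs\|^2=\langle s,h^*hs\rangle=0$.

(b) Let $(h_j)$ be dense in the unit ball of $\mathcal S_1$, and put $R=\sum_j2^{-j}h_j^*h_j\in\mathcal S_1$. This is a positive Hilbert–Schmidt operator whose null space is $\mathcal J$ plus the constants. By (S1), all its positive powers lie in $\mathcal S_1$.

Let $P_k$ be its spectral projection for the eigenvalues exceeding $1/k$. Then $P_k=R\varphi(R)$ for a function $\varphi$ continuous on the spectrum. Approximating $\varphi$ uniformly by polynomials approximates $P_k$ in Hilbert–Schmidt norm, so $P_k\in\mathcal S_1$. ∎

**Lemma S3 (Landmarks do not help).** *Let $s\in\mathcal J$. Let $V=(V_1,\dots,V_m)$ be further independent uniform positions, and let $\mathcal F_n^+$ be generated by the agent values among all $m+n$ nodes. Then:*

*(a) $s\in\mathcal I$;*

*(b) $\mathbb E[Z_n(s)\mid\mathcal F_n^+,\ell(V)]\to0$ in $L^2$ for every Borel $\ell$ with finitely many values.*

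*Proof.* Put $e_{n,k}=n^{-k/2}\sum_{i_1<\dots<i_k}s(U_{i_1})\cdots s(U_{i_k})$. We first show that for fixed $k\ge1$, bounded $\chi$, and $\mathcal F_n^+$-measurable $\Phi_n$ with $|\Phi_n|\le1$,

$$
\mathbb E[\chi(V)\,\Phi_n\,e_{n,k}]\to0. \tag{S2}
$$

By averaging, assume that $\Phi_n$ is symmetric in the $n$ sampled nodes. Let $\phi_{n,k}(v;u_1,\dots,u_k)$ be its $k$th Hoeffding component given $V=v$, with $\phi_{n,0}=\mathbb E[\Phi_n\mid V]$. Orthogonality gives $\binom nk\|\phi_{n,k}\|^2\le1$. The left side of (S2) equals $\binom nkn^{-k/2}\langle\phi_{n,k},\chi\otimes s^{\otimes k}\rangle$. By Lemma S2(a), it suffices to show that every weak limit point $h$ of the bounded sequence $n^{k/2}\phi_{n,k}$ lies in $\mathcal S_{m+k-1}$.

Take $V,U_1,\dots,U_{k-1}$ as roots and add non-root nodes $U_1',\dots,U'_{k-1}$. Let $\Phi_n^I$ be $\Phi_n$ with $U_i$ replaced by $U_i'$ for $i\in I$, and set

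$$
\Psi_n=n^{(k-2)/2}\sum_{I\subset\{1,\dots,k-1\}}(-1)^{|I|}\Phi_n^I .
$$

Its mean is $n^{(k-2)/2}\phi_{n,k-1}$, which has norm $O(n^{-1/2})$. Each of $U_k,\dots,U_n$ contributes $n^{(k-2)/2}\phi_{n,k}$ to its sensitivity. Each $U_i'$ contributes $-n^{(k-2)/2}\phi_{n,k-1}$, with $u$ in the $i$th argument.

Hence $(b_{\Psi_n},\partial\Psi_n)\to(0,h)$ weakly along a subsequence. Closed subspaces are weakly closed, so $h\in\mathcal S_{m+k-1}$, and (S2) follows.

(a) We have $\Lambda_n(s)-1=\sum_{k\ge1}e_{n,k}$ and $\mathbb Ee_{n,k}^2\le\|s\|^{2k}/k!$. Apply (S2) with $\chi=1$ and $\Phi_n$ the sign of $\mathbb E[\Lambda_n(s)-1\mid\mathcal F_n]$. Then sum over $k$ by dominated convergence.

(b) For each value $c$, apply (S2) with $k=1$, $\chi=\mathbf 1\{\ell=c\}$ and $\Phi_n$ the sign of $\mathbb E[\chi Z_n(s)\mid\mathcal F_n^+]$. Summing over $c$ gives convergence in $L^1$. The variables $Z_n(s)^2$ are uniformly integrable, which gives convergence in $L^2$. ∎

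A statistic whose mean is small but nonzero cannot serve as a correction, because a fixed bias eventually exceeds $n^{-1/2}$. The next lemma removes the bias with a finite-rank smoother.

**Lemma S4 (Node corrections).** *For every $h\in\mathcal S_1$ there are $\mathcal F_n$-measurable vectors $z\in\mathbb R^n$ with $n\,\mathbb E\|z-\zeta^h\|_n^2\to0$.*

*Proof.* For a sequence of random vectors write $[a]=\limsup_n(n\,\mathbb E\|a\|_n^2)^{1/2}$. By a diagonal argument, it suffices to achieve $[z-\zeta^h]\le4\eta$ for each $\eta>0$.

*Step 1: the smoother.* Let $K(x,y)=\exp\{-\|T(x)-T(y)\|^2\}$. Expanding the exponential gives $K(x,y)=\langle\psi(x),\psi(y)\rangle$, with unit vectors
$$\psi=e^{-\|T\|^2}\big((2^j/j!)^{1/2}\,T^{\otimes j}\big)_{j\ge0}.$$
If $Kf=0$, then $fe^{-\|T\|^2}$ is orthogonal to all polynomials in the coordinates of $T$. Those coordinates are bounded, so $f\perp L^2(T)$. Thus the eigenfunctions of $K$ with positive eigenvalues, which are bounded, span $L^2(T)$.

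Choose such eigenfunctions $\phi_a$ and bounded centered $s_a$, finitely many, so that $h'=\sum_a\phi_a\otimes s_a$ satisfies $\|h-h'\|\le\eta$. Choose a Lipschitz $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,t_0]$ for some $t_0>0$ and equals one at the eigenvalues of these $\phi_a$. Then $Q=\varphi(K)$ has finite rank and fixes each $\phi_a$.

Its observable version is the contraction $\hat Q=\varphi(\hat K/n)$, where $\hat K_{ii}=1$ and

$$
\hat K_{ij}=\exp\Big\{-\frac1{n-2}\sum_{l\ne i,j}\|F_{il}-F_{jl}\|^2\Big\}.
$$

We claim that for every bounded $b$,

$$
[\hat Qb(U)-(Qb)(U)]\le C_\varphi\|b\|, \tag{S3}
$$

where $C_\varphi$ does not depend on $b$. We use the inequality $\|f(M)-f(M')\|_{\rm HS}\le\mathrm{Lip}(f)\|M-M'\|_{\rm HS}$ for compact self-adjoint operators. It follows by comparing matrix entries between their two eigenbases.

Let $K_n=(K(U_i,U_j)/n)_{ij}$. Since $\hat K_{ij}-K(U_i,U_j)=O_4(n^{-1/2})$, we have $\|\hat Q-\varphi(K_n)\|_{\rm HS}=O_4(n^{-1/2})$. Also $\mathbb E\|b(U)\|_n^4\to\|b\|^4$. By Cauchy–Schwarz, replacing $\hat Q$ by $\varphi(K_n)$ in (S3) costs at most a constant times $\|b\|$.

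Following Rosasco, Belkin and De Vito (2010), pass to feature space. Put $\Sigma=\int\psi\otimes\psi$ and $\mu=\int b\psi$, with sample averages $\hat\Sigma$ and $\hat\mu$. The function $\bar\varphi(t)=\varphi(t)/t$ is bounded and Lipschitz, and

$$
\{\varphi(K_n)b(U)\}_i=\langle\psi(U_i),\bar\varphi(\hat\Sigma)\hat\mu\rangle,\qquad (Qb)(x)=\langle\psi(x),\bar\varphi(\Sigma)\mu\rangle .
$$

At $x=U_i$ these differ by at most
$$\|\bar\varphi\|_\infty\|\hat\mu-\mu\|+\mathrm{Lip}(\bar\varphi)\,\|\hat\Sigma-\Sigma\|_{\rm HS}\,\|b\|.$$
Since $\mathbb E\|\hat\mu-\mu\|^2\le\|b\|^2/n$ and $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1/n$, (S3) follows.

*Step 2: removing the bias.* Take $1$-rooted $\Phi_j$ with $(b_{\Phi_j},\partial\Phi_j)\to(0,h)$. The linear map $\Phi\mapsto Qb_\Phi$ has finite-dimensional range. Fix finitely many statistics whose images form a basis of that range. Subtracting from $\Phi_j$ a combination of them, with coefficients tending to zero, makes $Qb_{\Phi_j}=0$ and preserves the limit. So there is one statistic $\Phi$ with

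$$
Qb_\Phi=0,\qquad C_\varphi\|b_\Phi\|\le\eta,\qquad\|\partial\Phi-h\|\le\eta .
$$

*Step 3: the corrections.* Let $\hat b_i$ be the average of $\Phi$ over all injective placements of its nodes in the sample with the root at $i$. Given $U_i$ this is a U-statistic, so $\hat b_i=b_\Phi(U_i)+\zeta_i^{\partial\Phi}+O_2(1/n)$. Set $z=\hat Q\hat b$. Then

$$
z-\zeta^h=\hat Qb_\Phi(U)+\hat Q\{\hat b-b_\Phi(U)-\zeta^{h'}\}+(\hat Q-I)\zeta^{h'}+\zeta^{h'-h}.
$$

In the seminorm $[\cdot]$, the first term is at most $\eta$ by (S3). The second is at most $2\eta$ and the fourth at most $\eta$.

For the third, $\zeta^{h'}_i=\sum_a\phi_a(U_i)\bar s_a+O(1/n)$, where $\bar s_a=n^{-1}\sum_js_a(U_j)=O_4(n^{-1/2})$. The variable $\|(\hat Q-I)\phi_a(U)\|_n$ is bounded, and it tends to zero in probability by (S3). So the third term has seminorm zero. ∎

**Lemma S5 (Expansion).** *Let $z$ be $\mathcal F_n$-measurable, and let $\tilde\beta^\flat_z$ be (2) computed with $w(U_i,U_j)$ in place of $A_{ij}$. Uniformly in $w$:*

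*(a) $\mathbb E_w\|\tilde\beta_z-\rho_n\tilde\beta_z^\flat\|^2\le C\rho_nn^{-2}(1+\mathbb E\|z\|_n^2)$;*

*(b) if $h\in L^2\otimes L^2_0$ and $n\,\mathbb E\|z-\zeta^h\|_n^2\to0$, then in $L^2$*
$$\sqrt n\,G\{\tilde\beta^\flat_z-\beta(w)\}-2Z_n(g_w-h^*g_w)\to0 .$$

*Proof.* (a) The estimator is linear in $A$. The coefficient of $A_{ij}$ is $\mathcal F_n$-measurable, with norm at most $Cn^{-2}(1+|z_i|+|z_j|+\|z\|_n)$. Given the positions, the edges are independent with variance at most $\rho_n$.

(b) In this part $\check\beta$ and $\hat g_i$ also denote the noiseless versions, which are uniformly bounded. Let $\hat G=N^{-1}\sum_{i<j}F_{ij}F_{ij}^\top$. Direct substitution gives

$$
G\{\tilde\beta^\flat_z-\beta(w)\}=\frac1N\sum_{i<j}(\delta_wF)(U_i,U_j)+(G-\hat G)\{\check\beta-\beta(w)\}-\frac2n\sum_iz_i\hat g_i .
$$

The first term is $2n^{-1}\sum_ig_w(U_i)+O_2(1/n)$, and the second is $O_2(1/n)$.

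For the third, choose a finite sum $h'=\sum_a\phi_a\otimes s_a$ within $\eta$ of $h$, with all factors bounded and $s_a$ centered. Replacing $z$ by $\zeta^{h'}$ costs at most $\{C\eta+o(1)\}n^{-1/2}$ in $L^2$. Next, $n^{-1}\sum_i\phi_a(U_i)\hat g_i=\int\phi_ag_w+O_4(n^{-1/2})$, so

$$
\frac1n\sum_i\zeta_i^{h'}\hat g_i=\sum_a\bar s_a\int\phi_ag_w+O_2(1/n)=\frac1n\sum_j(h'^*g_w)(U_j)+O_2(1/n).
$$

Finally $\|h'^*g_w-h^*g_w\|\le C\eta$, and $\eta$ is arbitrary. ∎

### Proof of Theorem 1

Lemma S3(a) gives $\mathcal J\subset\mathcal I$. Conversely, let $s\in\mathcal I$. Let $e$ be the vector formed by an orthonormal basis of the range of $P_k$, and let $z$ be given by Lemma S4 for $h=P_k$. Then

$$
(n-1)\zeta^{P_k}_i=\sqrt n\,e(U_i)^\top Z_n(e)-\|e(U_i)\|^2 .
$$

In probability, $n^{-1}\sum_ie(U_i)e(U_i)^\top\to I$ and $\max_i\|e(U_i)\|^2/n\to0$. Hence $\sqrt n\|z\|_n=\|Z_n(e)\|+o_p(1)$. Lemma S1 gives $P_ks=0$ for every $k$, so $s\in\mathcal J$.

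The last assertion holds because every $h(x;\cdot)$ is a function of the type. ∎

### Proof of Theorem 2(ii)

For each $k$, apply Lemmas S4 and S5(b) with $h=P_k$. Then choose $k_n\to\infty$ so slowly that the uniform remainder and $\mathbb E\|z\|_n^2$ both still tend to zero. This choice depends only on the library. By Lemma S5(a) and $n\rho_n\to\infty$,

$$
\sup_w\mathbb E_w\Big\|\frac{\sqrt n}{\rho_n}\{\tilde\beta_z-\rho_n\beta(w)\}-2G^{-1}Z_n\big((I-P_{k_n})g_w\big)\Big\|^2\to0 .
$$

On $L^2_0$, the operators $I-P_{k_n}$ are contractions converging strongly to $\Pi$. Both claims follow, using $\|g_w-g_{w_0}\|\le\sqrt d\,\|w-w_0\|$. ∎

### Proof of Theorem 2(i)

The bound is continuous in $w_0$, and any ball about $w_0$ contains balls about step graphons arbitrarily close to it. So assume that $w_0(u,v)=W(L_0(u),L_0(v))$, for a map $L_0$ into $\{1,\dots,q\}$ with $q\ge2$. We may also assume that $B\tilde\beta$ is bounded, by projecting it onto a compact convex set containing all possible targets.

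Put $s=BG^{-1}\Pi g_{w_0}$, and suppose that $s\neq0$. Split it as $s=s_1+s_2$ with $s_1=\mathbb E[s\mid T]$. By Theorem 1, the coordinates of both parts lie in $\mathcal I$, and
$$s_2=BG^{-1}\{g_{w_0}-\mathbb E(g_{w_0}\mid T)\}.$$
In particular, $s_2$ is a bounded function of $(T,L_0)$.

*Step 1: random labels are allowed.* Suppose that each node draws a label $L_i$ independently from a kernel $\lambda(\cdot\mid U_i)$, and that edges have probabilities $\rho_nW(L_i,L_j)$. This is a graphon on the enlarged space of pairs $(u,l)$, with its own $\beta$ and $g$.

Divide each dyadic interval $D$ of length $2^{-j}$ into pieces of lengths $\int_D\lambda(l\mid u)\,du$. This defines deterministic labels whose indicators converge weak-$*$ to $\lambda(l\mid\cdot)$ as $j\to\infty$. Their tensor products converge too. At fixed $n$, therefore, the target, the distance to $w_0$ and the risk of a bounded estimator all converge to their values under $\lambda$.

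It follows that $R_n$ dominates the normalized risk at every randomly labelled graphon at distance less than $\epsilon$ from $w_0$. It therefore dominates any Bayes risk over such graphons.

*Step 2: landmarks.* Let $U,V_1,V_2,\dots$ be independent and uniform. For a large $m$ put $V=(V_1,\dots,V_m)$ and

$$
C=C(U,V)=\big(\lfloor2^mV_j\rfloor,\ \lfloor2^mF(U,V_j)\rfloor\big)_{j\le m}.
$$

This variable takes finitely many values, and we discard those of probability zero. The $\sigma$-fields $\sigma(C)$ increase with $m$. Their join is $\sigma(T(U),V_1,V_2,\dots)$ up to null sets. Indeed, for bounded $f$, the average $m^{-1}\sum_jF(U,V_j)f(V_j)$ converges almost surely to $\int F(U,v)f(v)\,dv$.

Define

$$
p_l=\mathbb P\{L_0(U)=l\mid T(U)\},\qquad\bar\pi_{c,l}=\mathbb P\{L_0(U)=l\mid C=c\},
$$
$$
a(c,l)=\mathbb E[s_2(U)\mid C=c,\ L_0(U)=l],
$$

with $a=0$ on null cells. By martingale convergence, $\bar\pi_C\to p$ and $a(C,L_0(U))\to s_2(U)$ in $L^2$ as $m\to\infty$. The array $a$ is bounded uniformly in $m$, and $\sum_l\bar\pi_{c,l}a(c,l)=0$.

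Let $\Delta(V)=\mathbb E[\|\bar\pi_C-p\|_1\mid V]$ and $\mathcal G=\{\Delta(V)\le(\mathbb E\Delta)^{1/2}\}$. Then $\mathbb E\Delta\to0$ and $\mathbb P(\mathcal G)\to1$.

*Step 3: the prior.* Draw $V$ from the uniform law conditioned on $\mathcal G$. Independently, draw an array $\pi=(\pi_c)$ of probability vectors from a density $\varrho$. Take $\varrho$ to be the square of a smooth function, compactly supported in the relative interior of the product of simplices and within $1/m$ of $\bar\pi$ in every entry. Write $\omega=(V,\pi)$.

Given $\omega$, label a node at $U$ as follows. With $l=L_0(U)$, keep the label $l$ with probability $\min(1,\pi_{C,l}/p_l)$. Otherwise draw a label from the law proportional to $(\pi_C-p)_+$. The resulting label $L$ has law $\pi_C$ given $(T(U),\omega)$, and

$$
\mathbb P\{L\ne L_0(U)\mid\omega\}\le(\mathbb E\Delta)^{1/2}+q/m .
$$

Call the resulting graphon $w_\omega$, and call its residual moment $g_\omega$. We have $\|w_\omega-w_0\|^2\le2\,\mathbb P\{L\ne L_0\mid\omega\}$, so for large $m$ the prior is supported in the ball. Define

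$$
s_\omega=s_1(U)+t_\omega,\qquad t_\omega=a(C,L)-\sum_l\pi_{C,l}\,a(C,l).
$$

Given $\omega$, this is a centered function of $(U,L)$. By Step 2, as $m\to\infty$,

$$
\mathbb E\|s_\omega-s\|^2\to0,\qquad\mathbb E\|g_\omega-g_{w_0}\|^2\to0, \tag{S4}
$$

where the norms are taken on the enlarged space.

*Step 4: the data do not predict $Z_n(s_\omega)$.* Fix $m$. Here $Z_n$ sums over the pairs $(U_i,L_i)$. We show that under the prior

$$
\mathbb E[Z_n(s_\omega)\mid\mathcal F_n,A]\to0\quad\text{in }L^2. \tag{S5}
$$

First consider $s_1$. Let $\ell(V)$ record the rounded landmarks and the indicator of $\mathcal G$, and let $\mathcal D_n=\sigma(\mathcal F_n^+,\ell(V))$. Each $C_i=C(U_i,V)$ is $\mathcal D_n$-measurable. Given $V$ and the types of the nodes, the law of $(\pi,L_{1:n},A)$ depends only on $C_{1:n}$. Since $s_1$ is a function of the type,

$$
\mathbb E[Z_n(s_1)\mid\mathcal D_n,A]=\mathbb E[Z_n(s_1)\mid\mathcal D_n].
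$$

This tends to zero by Lemma S3(b). Conditioning on $\mathcal G\in\mathcal D_n$ changes its norm by at most a fixed factor.

Next consider one coordinate of $t_\omega$. Condition on $V$, the types, the labels and $A$. The posterior density of $\pi$ is proportional to $\varrho(\pi)\prod_i\pi_{C_i,L_i}$. The vector field

$$
v_{c,l}(\pi)=\pi_{c,l}\Big\{a(c,l)-\sum_{l'}\pi_{c,l'}a(c,l')\Big\}
$$

is tangent to the simplices. The derivative of $\sum_i\log\pi_{C_i,L_i}$ along it is $\sqrt n\,Z_n(t_\omega)$. Integration by parts shows that the posterior mean of this derivative equals the posterior mean of $-\mathrm{div}(\varrho v)/\varrho$.

That function does not depend on $n$. It is square integrable under $\varrho$, because $\varrho$ is the square of a smooth, compactly supported function. So the posterior mean of $Z_n(t_\omega)$ is $O_2(n^{-1/2})$. The tower property completes the proof of (S5).

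*Step 5: the covariance inequality.* Let $Y_n=\sqrt n\,\rho_n^{-1}B\{\tilde\beta-\rho_n\beta(w_\omega)\}$. Let $Y_n^0$ be the same quantity for the estimator (2) with $z=0$. The proof of Lemma S5 applies unchanged on the enlarged space, so $Y_n^0-2BG^{-1}Z_n(g_\omega)\to0$ in $L^2$.

Pass to a subsequence on which $\mathbb E\|Y_n\|^2$ tends to its lower limit, which we may assume is finite. Then $Y_n-Y_n^0$ is a function of the data and is bounded in $L^2$. By (S5),

$$
\mathbb E[Y_n^\top Z_n(s_\omega)]=\mathbb E[Y_n^{0\top}Z_n(s_\omega)]+o(1)\to2\,\mathbb E\langle BG^{-1}g_\omega,s_\omega\rangle .
$$

Since $\mathbb E\|Z_n(s_\omega)\|^2=\mathbb E\|s_\omega\|^2$, Cauchy–Schwarz and Step 1 give

$$
\liminf_nR_n(\tilde\beta;w_0,\epsilon)\ge\frac{4\,(\mathbb E\langle BG^{-1}g_\omega,s_\omega\rangle)^2}{\mathbb E\|s_\omega\|^2}.
$$

This holds for every sequence of estimators. Let $m\to\infty$. By (S4) and $\langle BG^{-1}g_{w_0},s\rangle=\|s\|^2$, the right side tends to $4\|s\|^2$. ∎

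### Proof of Corollary 1

(i) This follows from Theorem 1 and Pythagoras' theorem.

(ii) If $\mathcal I=\{0\}$, then $\kappa_*\equiv0$. Otherwise take $0\ne s\in\mathcal I$, and put $t(u,v)=s(u)+s(v)$. If $t$ lay in the span of $F$, then $Z_n(s)$ would be $\mathcal F_n$-measurable, contradicting Lemma S1. So the residual $t^\perp$ of $t$ on that span is nonzero, and it is centered. For $w=\mathbf 1\{t^\perp>0\}$, the first coordinate of $g_w$ satisfies
$$2\langle g_{w,1},s\rangle=\langle\delta_w,t\rangle=\langle w,t^\perp\rangle>0.$$
Hence $\kappa_*(w)>0$.

(iii) Each coordinate of $(\delta_wF)(U_2,U_3)$ is a bounded function of $F_{23}$. Regard it as a statistic with the unused root $1$. Its mean is zero, and its sensitivity is the corresponding coordinate of $2g_w(u)$. By Theorem 1, $g_w\perp\mathcal I$. ∎

### Proof of Theorem 3

Root the following two statistics at node $1$:

$$
w_1(U_1,U_2)-2r,\qquad w_1(U_1,U_2)\,w_1(U_1,U_3)\,w_1(U_2,U_3)-3r^2 .
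$$

Because $r\le1/3$, two adjacent points at distance $t$ have a common neighborhood of length $2r-t$. Both statistics therefore have mean zero. Their sensitivities are

$$
w_1(x,u)-2r,\qquad 2\{w_1(x,u)(2r-|x-u|)-3r^2\}.
$$

These are convolution kernels in $\mathcal S_1$. At frequency $k\ne0$ their multipliers are

$$
\lambda_k=\frac{\sin2\pi kr}{\pi k},\qquad 2r\lambda_k+\frac{2\sin^2\pi kr}{\pi^2k^2}.
$$

Both vanish only when $kr\in\mathbb Z$. By Theorem 1, every $s\in\mathcal I$ has period $r$. For irrational $r$ this forces $s=0$.

Conversely, let $r$ be rational, and let $s$ be bounded, centered and of period $r$. Then $s$ integrates to zero over every arc of length $r$. For large $n$, the map $H(x)=\int_0^x(1+s/\sqrt n)$ is an increasing homeomorphism of $\mathbb R$ commuting with translations by $1$ and by $r$. Hence $w_1(H(x),H(y))=w_1(x,y)$.

Since $H$ carries the tilted law to the uniform law, the tilt leaves the law of the agent matrices unchanged. So $s\in\mathcal I$, and closedness removes the boundedness assumption.

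For the ratios, take $w=\frac12+e(u)+e(v)$ with $e$ centered and $|e|\le1/4$. Regarding $w_1$ as an operator, we have $\delta_w=e(u)+e(v)$ and $g_w=(e,\ 2re+w_1e)^\top$. Therefore

$$
\kappa_1(w)=\|e\|^2+\frac{\|w_1e\|^2}{2r(1-2r)} .
$$

Let $b\ge3$ be the reduced denominator of $r$, and take $e=\alpha\cos2\pi bu+\alpha'\cos2\pi u$. Since $\lambda_b=0$, we get $\kappa_*=\alpha^2/2$ and $\kappa_1=\alpha^2/2+c\,\alpha'^2$ for some $c>0$. Varying $(\alpha,\alpha')$ gives every ratio in $[0,1]$. The same formulas give the example after the theorem. ∎

### Proof of Proposition 1

(i) There are finitely many types. With probability tending to one, each occurs at least twice. The agent matrices then determine the types of all nodes, up to a permutation preserving the block matrices.

Let $D_n$ be $\sqrt n$ times the smallest Euclidean distance, over these permutations, between the sample and population type frequencies. Permutations that preserve the population frequencies leave the distance unchanged. For the others the scaled distance diverges. So Lemma S1 applies with $f$ the vector of centered type indicators, and it gives $\mathbb E[s\mid T]=0$ for $s\in\mathcal I$. Theorem 1 gives the converse.

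(ii) The three agent values on a triangle determine $f(U_i)$, and hence $U_i$. So $Z_n(s)$ is observable, and Lemma S1 gives $s=0$.

(iii) Let $s$ be bounded, centered and symmetric about $1/2$. The distribution function $H$ of the tilted law satisfies $H(1-u)=1-H(u)$, so it preserves the agent. Hence $s\in\mathcal I$, and closedness extends this to unbounded $s$.

Conversely, take the centered indicator of a star with $k$ leaves, with an unused root. Its sensitivity is $u^k-(1-u)^k$ up to a constant. So every $s\in\mathcal I$ satisfies $\int u^k\{s(u)-s(1-u)\}\,du=0$ for all $k$, and $s$ is symmetric.

(iv) Tilting by $-(p'/p)\circ\vartheta$ gives the angles the density $p-p'/\sqrt n$. This is uniformly within $O(1/n)$ of $p(\cdot-1/\sqrt n)$. The squared Hellinger distance between the two $n$-fold products is thus $O(1/n)$. A common rotation of the angles leaves the agent matrix unchanged, so the tilt is undetectable. ∎
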